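# Online Posted Pricing with Unknown Time-Discounted Valuations and Agents Who Can Wait

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller commits to an anonymous, time-dependent price for one item. Agents arrive according to a Poisson process of known rate. Their valuations decay according to a known integrable discount function and are drawn from a distribution on $[1,h]$ that the seller does not know. If agents must decide on arrival, as in Romano et al. (2021), the best competitive ratio vanishes as $h$ grows. We let each agent stay for a random time, of known distribution and independent of her valuation, and time her purchase in a Bayes–Nash equilibrium. For regular distributions, we characterize exactly the best ratio that can be guaranteed for all $h$, at every arrival rate. It is positive whenever agents can wait with positive probability, and it is approached by a calendar of *flash sales*. When agents never leave and the discount is linear or exponential, deterministic calendars suffice, and the optimal ratio tends to $1/2$ and $1/e$, respectively, as $h$ and the arrival rate $\lambda$ grow. For such agents, a linear discount, and monotone hazard rate distributions, the best ratio valid for all $h$ is $1-\Theta(1/\log\lambda)$.

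## 1 Introduction

A posted price lets a seller trade without collecting bids. The drawback is that a seller with a single item learns very little before the item is gone. Babaioff et al. (2017) show that no sequence of prices obtains a constant fraction of the optimal revenue for all distributions of valuations. Romano et al. (2021) add Poisson arrivals and time discounting, motivated by the rental of rooms. They design a decreasing price for agents with a common unknown valuation in $[1,h]$, and they bound its performance for monotone hazard rate (MHR) distributions. Their guarantees vanish as $h$ grows, and they do not determine an optimal mechanism for random valuations.

In both works, an agent who declines an offer disappears. But a student who sees the rent of a room falling can come back the next day. Once time is explicit, a basic question is therefore what a seller who does not know the distribution can guarantee against agents who choose *when* to buy.

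One might expect waiting to hurt the seller, since agents can exploit a decreasing price. We show that, when the range of valuations is wide, it helps. Waiting agents accumulate, and each of them fears that another will buy first. This competition replaces the seller's missing knowledge of the scale of valuations.

**Original Contributions.** We extend the model of Romano et al. (2021) by giving each agent a private *patience*, independent of her valuation. Zero patience gives their model. We study $\rho_\infty$, the best competitive ratio that can be guaranteed however large $h$ is.

Our first result is a reduction. Any finite calendar of second-price auctions without reserve can be reproduced by posted prices, up to an arbitrarily small loss, in every equilibrium (Theorem 1). Conversely, for regular distributions and $h\to\infty$, no posted-price mechanism beats a lottery over such calendars (Theorem 2). The converse allows random, non-monotone prices and lets the seller choose the equilibrium.

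We then solve the reduced problem.

- We give exact formulas for $\rho_\infty$ for identical and for regular valuations, for every arrival rate, discount function, and patience distribution (Theorems 3 and 4).
- For regular valuations, agents who never leave, and a linear or exponential discount, we show that a deterministic scheduling problem gives the optimum at every arrival rate. With an exponential discount, the sales are periodic (Theorem 5).
- For regular valuations and generalized hyperbolic discounts, a single flash sale is asymptotically optimal as $h$ and the arrival rate grow in any manner (Theorem 6 and Corollary 2). If agents never leave, the ratio is $1/2$ for a linear discount and $1/e$ for an exponential one.
- For MHR valuations, a linear discount, and agents who never leave, we find the order at which $\rho_\infty$ tends to one (Theorem 7).

| Agents | Identical | MHR | Regular |
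|---|---|---|---|
| decide on arrival | $0$ | $0$ | $0$ |
| never leave | $1-\Theta\left(\frac{\log n}{n}\right)$ | $1-\Theta\left(\frac1{\log n}\right)$ | $\frac12-O\left(\frac1n\right)$ |

*Table 1: The ratio $\rho_\infty$ for a linear discount, where $n$ is the expected discounted number of agents.*

Our guarantees hold for every $h$. Our optimality statements concern $h\to\infty$. For a narrow range, other mechanisms can do better.

**Other Related Works.** Gallien (2006) and Board and Skrzypacz (2016) find optimal mechanisms for forward-looking agents with a known distribution. Gershkov, Moldovanu, and Strack (2018) allow an unknown arrival process. Caldentey, Liu, and Lobel (2017) minimize regret against strategic customers with valuations in a known range, but without competition for scarce supply. Babaioff et al. (2015) treat unknown distributions with several units and agents who cannot wait.

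It is known that a falling price can act as a Dutch auction. Hörner and Samuelson (2011) and Dilmé and Li (2019) obtain Dutch auctions and flash sales from a seller who knows the distribution but cannot commit. Wang (1993) and Chaves and Ichihashi (2024) study when to hold an auction, again with a known distribution. Here the seller can commit, and flash sales are optimal because the distribution is unknown.

We use virtual valuations (Myerson 1981), the additional-bidder argument of Bulow and Klemperer (1996), and triangular revenue curves (Alaei et al. 2019). Passing to random scales is a familiar device in prior-independent auction design, where exact optima are rare even for two bidders (Allouah and Besbes 2020; Hartline, Johnsen, and Li 2020). To our knowledge, no such optimum was known for posted prices with competing agents who arrive over time and can wait.

## 2 Preliminaries

The item is on sale during $[0,T)$, with $T\in(0,\infty]$. The *discount function* $\xi$ is continuous and non-increasing. It is positive on $[0,T)$, zero from $T$ on, and has $\xi(0)=1$. Agents arrive according to a Poisson process of rate $\lambda$. We assume $\bar T:=\int_0^T\xi(t)\,dt<\infty$ and set $n:=\lambda\bar T$.

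Agent $i$ has an arrival time $W_i$, a *patience* $D_i\in[0,\infty]$, and a valuation $V_i\sim F$ in $[1,h]$. Patiences and valuations are i.i.d., and independent of each other and of the arrivals. The agent is *present* during $[W_i,W_i+D_i]$. We write $P(t)$ for the set of agents present at time $t<T$, and $P(T):=\emptyset$. Agents are *myopic* if $D=0$ and *fully patient* if $D=\infty$.

Let $S$ be a random variable with $\mathbb P\{S>t\}=\xi(t)$, so that $\mathbb E[S]=\bar T$. We define
$$\kappa(y):=\int_0^T\xi(t)\,ye^{-yt}\,dt=\mathbb E[1-e^{-yS}],\qquad \mu(t):=\mathbb E[\min\{D,t\}],$$
$$\Gamma:=\max_t\frac{\xi(t)\mu(t)}{\bar T}\le1,\qquad g(a):=\frac{1-e^{-a}}a,\quad g(0):=1.$$
Thus $\kappa(y)$ is the expected discount at the first arrival of a Poisson process of rate $y$.

We write $V_i=v(u_i)$, where $u_i$ is uniform on $[0,1]$ and $v$ is non-increasing. The distribution is *regular* if $R(u):=u\,v(u)$ is concave on $(0,1)$. In that case we extend $v$ continuously to $[0,1]$, and $\varphi_i:=R'(u_i)\le V_i$ is the *virtual valuation* of agent $i$. The distribution is *MHR* if $z\mapsto v(e^{-z})$ is concave. These are the usual notions, with an atom allowed at the top of the support. With IV denoting the point masses, we have $\mathrm{IV}\subset\mathrm{MHR}\subset\mathrm{REG}$.

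### Performances of Posted-Price Mechanisms

The seller knows $\lambda$, $\xi$, $h$, and the distribution of $D$, but observes neither $F$ nor the arrivals. A *posted-price mechanism* $\mathcal M$ commits to a possibly random, lower semicontinuous function $q:[0,T)\to[0,\infty]$. The price at time $t$ is $q(t)\xi(t)$, and $q(t)=\infty$ means that there is no offer. The seller may announce the outcome of the randomization or keep it hidden.

An agent who buys at time $t$ has utility $\xi(t)(V_i-q(t))$. Agents know $F$ and see prices and announcements, but they do not see each other. An agent's *plan* says when she will accept, if ever, should the item still be available. It may depend on her type, on what she has seen so far, and on private randomization. Ties are broken uniformly at random.

As usual in Poisson games (Myerson 1998), an *equilibrium* is a map from types to plans that is a best response to itself for almost every type. We repeatedly use the Mecke formula (Last and Penrose 2017). It says that the expectation of a sum over agents equals the integral, against the intensity of types, of the expected term of one agent added to the original process.

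We write $\mathbb E_F[\mathcal R(\mathcal M)]$ for the supremum of the expected revenue over equilibria, or zero if there is none. This convention only strengthens our impossibility results, since our guarantees hold in *every* equilibrium. The benchmark knows $F$, and its revenue is $\mathrm{OPT}(F):=\sup_{\mathcal M}\mathbb E_F[\mathcal R(\mathcal M)]$.

**Definition 1.** For a class $\mathcal F$ of distributions,
$$\rho_h(\mathcal F):=\sup_{\mathcal M}\ \inf_{F\in\mathcal F\text{ on }[1,h]}\frac{\mathbb E_F[\mathcal R(\mathcal M)]}{\mathrm{OPT}(F)},\qquad \rho_\infty(\mathcal F):=\inf_h\rho_h(\mathcal F)=\lim_{h\to\infty}\rho_h(\mathcal F).$$

In a given equilibrium, let $\sigma$ be the time of sale and $i^*$ the buyer. If there is no sale, $\sigma:=T$. Let $U_{t,d}(z)$ be the best expected utility available to an agent with arrival time $t$, patience $d$, and valuation $z$.

**Lemma 1.** *If $F$ is regular, the expected revenue in any equilibrium is*
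$$\mathbb E[\xi(\sigma)\varphi_{i^*}]-\lambda\int_0^T\mathbb E[U_{t,D}(v(1))]\,dt.\tag{1}$$
*Moreover, for every $p>0$,*
$$p\,\kappa(\lambda\mathbb P\{V\ge p\})\le\mathrm{OPT}(F)\le\mathbb E\Big[\sup_i\xi(W_i)\varphi_i^+\Big]\le\int_0^\infty\kappa(\lambda\mathbb P\{\varphi>z\})\,dz.\tag{2}$$

The upper bounds in (2) do not depend on patience, so our guarantees do not come from a weaker benchmark. Their proof also applies to any mechanism with voluntary participation. Our results are therefore unchanged if the benchmark may collect bids.

## 3 Flash Sales

This section reduces the design of prices to the choice of a set of dates. Proofs are deferred to the Appendix.

**Definition 2.** A *calendar* is a relatively closed set $C\subseteq[0,T)$, possibly random but independent of the agents. Let $\tau_C$ be the first time in $C$ at which some agent is present, or $T$ if there is none. Let $N_C:=(|P(\tau_C)|-1)^+$. The *auction revenue* of $C$ is
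$$\mathcal A_F(C):=\mathbb E[\xi(\tau_C)\,b_F(N_C)],$$
where $b_F(N)$ is the expected second highest of $N+1$ draws from $F$, and $b_F(0):=0$. A *lottery* is a random calendar that takes finitely many values, each a finite subset of $(0,T)$.

For $C=\{t_1<\dots<t_J\}$, set $t_0:=0$ and $m_j:=\lambda\mu(t_j-t_{j-1})$. Let $X_j$ count the agents who arrive after $t_{j-1}$ and are present at $t_j$. The $X_j$ are independent Poisson variables with means $m_j$. Hence, whenever $f(0)=0$,
$$\mathbb E[\xi(\tau_C)f(N_C)]=\sum_j\xi(t_j)\,e^{-(m_1+\dots+m_{j-1})}\,\mathbb E\big[f((X_j-1)^+)\big].\tag{3}$$

**Lemma 2.** *Let $C$ be any calendar.*

*(i) For all $H\ge1$ and $\eta>0$, some lottery $C'$ has $\mathcal A_F(C')\ge\mathcal A_F(C)-\eta$ for every $F$ on $[1,H]$.*

*(ii) It holds that $\mathbb E[\xi(\tau_C)N_C]\le n\Gamma$.*

### From Calendars to Prices

Given a lottery $C$, the *flash-sale mechanism* $\mathcal M_C$ draws the dates and announces them. It has a small parameter $\delta$ and a large parameter $K$. For each date $t_j$ and each $k=0,\dots,K$, it sets
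$$q\big(t_j-\delta(1-k/K)\big)=h\,(1-k/K).$$
At all other times it makes no offer.

**Theorem 1.** *For every lottery $C$, every $h$, and every $\eta>0$, there are $\delta$ and $K$ with the following property. For every $F$ on $[1,h]$, mechanism $\mathcal M_C$ has an equilibrium, and every equilibrium has expected revenue at least $\mathcal A_F(C)-\eta$.*

This is a form of revenue equivalence. We prove it directly, because offers are discrete and agents may arrive or leave during a sale. Since $\mathrm{OPT}(F)\ge\kappa(\lambda)$, the loss $\eta$ is also negligible in relative terms.

### From Prices to Calendars

Any mechanism defines the calendars $C(c):=\{t:q(t)\le c\}$. Suppose that the valuations lie in $[s,sH]$, and fix $\epsilon\in(0,1/2]$. Let
$$\tau^-:=\tau_{C(sH)}\ \le\ \tau^+:=\tau_{C(\epsilon s)}.$$
Before $\tau^-$, no agent sees an affordable price. At $\tau^+$, some agent sees an almost free one. We measure the extent to which this offer is passed up by
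$$L:=\mathbf 1\{\sigma>\tau^+\}\big(\xi(\tau^+)-\xi(\sigma)\mathbf 1\{i^*\in P(\tau^+)\}\big)\ge0 .$$

**Lemma 3.** *In every equilibrium, $\sigma\ge\tau^-$ almost surely and $\mathbb E[L]\le2\epsilon$.*

The intervals $[\tau^-,\tau^+]$ of well-separated scales $s$ do not overlap. At a typical scale, then, little happens between $\tau^-$ and $\tau^+$. The mechanism earns essentially no more than an auction among the agents in $P(\tau^+)$, in which a lone agent pays nothing.

**Theorem 2.** *Let $\mathcal F$ be a class of regular distributions that is closed under multiplying valuations by any $s\ge1$. For all $H\ge1$ and $\eta>0$, there is a lottery $C$ such that*
$$\mathcal A_F(C)\ge\rho_\infty(\mathcal F)\,\mathrm{OPT}(F)-\eta$$
*for every $F\in\mathcal F$ on $[1,H]$ with $|\varphi|\le H$.*

## 4 Identical Valuation Setting

For a lottery $C$ and $x\in(0,1]$, with the convention $0^0=1$, define
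$$Q(C,x):=\frac{\mathbb E\big[\xi(\tau_C)\big(1-(1-x)^{N_C}\big)\big]}{\kappa(\lambda x)}.$$
By (3), this is an explicit function of the dates. It involves neither $F$ nor an equilibrium.

**Theorem 3.** *It holds that $\rho_\infty(\mathrm{IV})=\sup_C Q(C,1)$, where $C$ ranges over deterministic finite calendars. In particular, $\rho_\infty(\mathrm{IV})=0$ for myopic agents.*

With patient agents, the seller only needs to wait until two of them are likely to be present.

**Corollary 1.** *For fully patient agents and $\xi(t)=1-t/T$, we have $\rho_\infty(\mathrm{IV})=1-\Theta(\log n/n)$ as $n\to\infty$.*

## 5 Random Valuation Setting

**Auxiliary Definitions and Results.** For $x\in(0,1)$ and $H>1$, let $F_{x,H}$ be the regular distribution whose curve $R$ interpolates linearly between $R(0)=0$, $R(x)=Hx$, and $R(1)=1$. With probability $x$ an agent is *high*, and then $V=\varphi=H$. Otherwise $\varphi=(1-Hx)/(1-x)\le1$.

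**Lemma 4.** *For regular $F$ and $N\ge0$,*
$$b_F(N)=\mathbb E\Big[\max_{i\le N+1}\varphi_i\Big]-v(1)\mathbf 1\{N=0\}\ \ge\ \int_0^\infty\big(1-(1-\mathbb P\{\varphi>z\})^N\big)\,dz .$$
*For $F=F_{x,H}$, we have $b_F(N)\le H(1-(1-x)^N)+1$.*

The displayed inequality is that of Bulow and Klemperer (1996).

### Optimal Mechanism for a General Discount

**Theorem 4.** *For every arrival rate, discount function, and patience distribution,*
$$\rho_\infty(\mathrm{REG})=\sup_{\text{lotteries }C}\ \inf_{x\in(0,1]}Q(C,x).$$
*For every $h$, flash-sale mechanisms guarantee ratios arbitrarily close to this value in all their equilibria.*

The adversary thus controls a single number, the frequency $x$ of high agents. A large $x$ punishes late sales, and a small $x$ punishes early ones.

### Optimal Mechanism for Linear and Exponential Discounts

For these discounts, the limit $x\to0$ alone determines the optimum.

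**Theorem 5.** *Let agents be fully patient. Let $\xi(t)=e^{-rt}$ with $r>0$, or $\xi(t)=(1-t/T)^\alpha$ with $\alpha>0$. For every $\lambda$,*
$$\rho_\infty(\mathrm{REG})=\frac1n\ \sup_{0=t_0<t_1<\dots<t_J<T}\ \sum_{j=1}^J\xi(t_j)\,e^{-\lambda t_{j-1}}\big(m_j-1+e^{-m_j}\big),\tag{4}$$
*where $J$ is arbitrary and $m_j=\lambda(t_j-t_{j-1})$. Along any sequence of calendars approaching the supremum, $\inf_xQ(C,x)$ tends to $\rho_\infty(\mathrm{REG})$. For the exponential discount,*
$$\rho_\infty(\mathrm{REG})=\max_{m>0}\frac{m-1+e^{-m}}{n\,(e^{m/n}-e^{-m})},$$
*and this value is approached by holding a flash sale every $m/\lambda$ units of time, for a maximizer $m$.*

The proof compares a calendar with its own translates. If a calendar that is optimal for $x\to0$ often kept the first agent waiting too long, a translate would perform impossibly well in the remaining market. This bound on the waiting time controls all other values of $x$.

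### A Mechanism with a Single Flash Sale

**Theorem 6.** *(i) For all $h$, $\lambda$, and $t\in(0,T)$,*
$$\rho_h(\mathrm{REG})\ \ge\ \inf_xQ(\{t\},x)\ \ge\ \xi(t)\min\{1,\mu(t)/\bar T\}\,\big(1-g(\lambda\mu(t))\big).$$
*In particular, $\rho_\infty(\mathrm{REG})>0$ whenever $\mathbb P\{D>0\}>0$.*

*(ii) It holds that $\rho_\infty(\mathrm{REG})\le\Gamma$. Moreover, for every $\eta>0$ there is $h_0$, depending only on $\xi$ and $\eta$, such that $\rho_h(\mathrm{REG})\le\Gamma+1/n+\eta$ for all $h\ge h_0$ and all $\lambda$.*

*(iii) Suppose that some maximizer $t^*$ of $\xi\mu$ has $\mu(t^*)\le\bar T$. Then $\rho_h(\mathrm{REG})\ge\Gamma-1/n$, and $\rho_h(\mathrm{REG})\to\Gamma$ as $h,\lambda\to\infty$ in any manner. One flash sale at $t^*$ achieves this limit.*

The number $\Gamma$ is the largest share of the discounted demand that can be gathered at one instant. The date $t^*$ does not depend on $\lambda$.

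We apply the theorem to the generalized hyperbolic discounts (Loewenstein and Prelec 1992), extended to negative parameters:
$$\xi_\gamma(t):=(1+\gamma rt)_+^{-1/\gamma},\qquad\gamma<1,\ r>0.$$
The case $\gamma=-1$ is linear, and the limiting case $\gamma=0$ is exponential.

**Corollary 2.** *For $\xi=\xi_\gamma$, the hypothesis of Theorem 6(iii) holds for every patience distribution. For fully patient agents, $t^*=\bar T$ and*
$$\lim_{h,\lambda\to\infty}\rho_h(\mathrm{REG})=(1-\gamma)^{1/\gamma},$$
*which is $1/2$ for the linear discount and $1/e$ for the exponential one. For fully patient agents and any log-concave $\xi$, we have $\rho_h(\mathrm{REG})\ge(1-g(n))/e$ for all $h$ and $\lambda$.*

MHR distributions have light tails, so an early sale loses little.

**Theorem 7.** *For fully patient agents and $\xi(t)=1-t/T$, we have $\rho_\infty(\mathrm{MHR})=1-\Theta(1/\log n)$ as $n\to\infty$. One flash sale at time $T/\ln(\lambda T)$ achieves this order.*

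## 6 Conclusion and Future Works

When agents can wait, posted prices achieve guarantees for regular distributions that do not depend on the range of valuations. The best such guarantee comes from flash sales, and we have characterized it exactly.

Our analysis relies on commitment, on fast price changes, and on agents who know the distribution. The exact optimum for a fixed finite $h$ remains open. So does the case of several units, where the first sale reveals information about the scale and agents may try to influence what the seller learns.

# Appendix

## A Omitted Proofs for the Preliminaries and Flash Sales

**Proof of Lemma 1.** Fix $(t,d)$. The function $U=U_{t,d}$ is non-negative, and it is a supremum of affine functions with slopes in $[0,\xi(t)]$. Let $w(u)$ be the expectation of $\xi(\sigma)\mathbf 1\{\text{she buys}\}$ for an agent of quantile $u$. In equilibrium, $w(u)$ is a subgradient of $U$ at $v(u)$.

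The function $v$ is monotone, continuous, and locally Lipschitz on $(0,1)$, so it is absolutely continuous. Hence so is $U\circ v$, with derivative $wv'$ almost everywhere. Integrating by parts, the expected payment is
$$\int_0^1\big(wv-U\circ v\big)\,du=\int_0^1w\,(v+uv')\,du-U(v(1)).$$
Since $v+uv'=R'$, the Mecke formula gives (1).

The second inequality of (2) follows from (1) and $\sigma\ge W_{i^*}$. For the third, write $\xi(W_i)\varphi_i^+=\int_0^\infty\xi(W_i)\mathbf 1\{\varphi_i>z\}\,dz$. The integrand is at most the discount at the first arrival with $\varphi>z$.

For the first inequality, take $q\equiv p$. Accepting on arrival exactly when $V\ge p$ is an equilibrium, since both $\xi$ and the probability that the item is unsold are non-increasing. ∎

**Proof of Lemma 2.** For integers $l\ge1$, consider the finite sets
$$C_l:=\{t\in C:\ 1/l\le t\le l,\ \ C\cap(t-1/l,t)=\emptyset\}.$$
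If $N_C\ge1$, then almost surely some agent of $P(\tau_C)$ arrived at a time $t<\tau_C$. This forces $C\cap[t,\tau_C)=\emptyset$. For all large $l$ we thus have $\tau_C\in C_l$, and so $\tau_{C_l}=\tau_C$ and $N_{C_l}=N_C$.

It follows that $\mathcal A_F(C_l)\ge\mathcal A_F(C)-o(1)$, uniformly over $F$ on $[1,H]$. By (3), auction revenue is continuous in the dates, again uniformly in $F$. We round the dates to nearby rationals and replace the calendar by $\emptyset$ on an event of small probability. This gives the lottery required in (i).

For (ii), by Fatou's lemma it suffices to treat finite calendars. We have
$$\mathbb E[(X_j-1)^+]=m_j-1+e^{-m_j}\le m_j(1-e^{-m_j}),\qquad \xi(t_j)m_j\le\lambda\xi(t_j)\mu(t_j)\le n\Gamma.$$
The numbers $e^{-(m_1+\dots+m_{j-1})}(1-e^{-m_j})$ sum to at most one, so (3) gives the claim. ∎

**Proof of Theorem 1.** It suffices to treat a deterministic $C=\{t_1<\dots<t_J\}$. Take $\delta<\min_j(t_j-t_{j-1})$, and set $\omega:=\sqrt{h/K}<1$. We use the inequalities $e^{-a}\le g(a)\le1/(1+a/2)$.

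*Existence.* The numbers of agents planning to accept the various offers $o$ are independent Poisson variables, say with means $a_o$. An agent who chooses offer $o$, made at time $t$, has discounted winning probability
$$\xi(t)\,\exp\Big(-\sum_{o'\text{ before }o}a_{o'}\Big)\,g(a_o).\tag{5}$$
This is continuous in the vector $a$, whose entries lie in $[0,\lambda t_J]$. The vectors generated by mixed best responses to $a$ form a non-empty convex set. This correspondence has a closed graph, as in any non-atomic game with finitely many actions (Schmeidler 1973). Kakutani's theorem gives an equilibrium.

*Separating the sales.* Fix any equilibrium. The quantities (5) are positive and non-increasing along the offers, and they decrease strictly on reaching an offer with $a_o>0$. The offer at $t_j$ is free. Hence almost every agent present at $t_j$ plans to accept by $t_j$.

Let *cohort* $j$ consist of the agents who arrive in $(t_{j-1},t_j-\delta]$ and are present at $t_j$. Its expected size $m$ lies in $[m_j-\lambda\delta,m_j]$. Any other agent who accepts during sale $j$ either arrives or leaves during $[t_j-\delta,t_j]$. The expected number of such agents is at most $2\lambda\delta$.

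Fix $j$ and index its offers by $k=0,\dots,K$. They have undiscounted prices $q_k=h-k\omega^2$ and means $a_k$. Let $A_k:=a_0+\dots+a_{k-1}$. Let $w_k$ be (5) divided by the probability that nobody accepts in an earlier sale. For $k\ge1$,
$$w_k\le\xi(t_j-\delta)e^{-A_k},\qquad w_{k-1}\ge\xi(t_j)e^{-A_k},\qquad w_k/w_{k-1}\le g(a_k).\tag{6}$$
A cohort agent with valuation $z\in(0,h]$ chooses an offer attaining $U(z):=\max_kw_k(z-q_k)$. Any such offer has $q_k<z$, and so $k\ge1$. Also $U(0)=0$.

Choices are monotone. Indeed, suppose that $k$ is optimal for $z$, and let $k'>k$. Then $w_k>w_{k'}$, since otherwise the cheaper offer $k'$ would be better. So every valuation above $z$ strictly prefers $k$ to $k'$.

*Bounding utilities.* Let $k$ be optimal for $z$. All cohort agents with valuations above $z+\omega$ choose $k$ or an earlier offer. Suppose that one of them, with valuation $z'$, chooses $k$. Then $z'-q_k>\omega$ and
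$$w_k(z'-q_k)\ge w_{k-1}(z'-q_k-\omega^2).$$
By (6), $g(a_k)\ge1-\omega$, and so $a_k\le\beta:=2\omega/(1-\omega)$. Whether or not this happens, we obtain
$$A_k\ge m\,\mathbb P\{V>z+\omega\}-\beta.$$
Since $U'(z)=w_k$ for almost every $z$, integrating gives
$$U(z')\le\xi(t_j-\delta)\,e^\beta\Big(\omega+\int_0^{z'}e^{-m\mathbb P\{V>z\}}dz\Big)\qquad\text{for all }z'\le h.$$
Let $V_{(1)}\ge V_{(2)}$ be the two highest valuations in the cohort, taken to be zero when missing. The probability that exactly one cohort valuation exceeds $z$ is $m\mathbb P\{V>z\}e^{-m\mathbb P\{V>z\}}$. Therefore
$$m\,\mathbb E[U(V)]\le\xi(t_j-\delta)\,e^\beta\big(m\omega+\mathbb E[V_{(1)}-V_{(2)}]\big).\tag{7}$$

*Bounding the price.* Let the *leader* be a cohort agent of highest valuation, with ties resolved first by earliest offer and then at random. Let $q^*$ be her chosen price, or zero if the cohort is empty. By monotonicity, no cohort agent chooses an earlier offer than the leader.

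A cohort agent with valuation $z$ who chooses $k$ is thus the leader with probability at most $e^{2\lambda\delta-A_k}\le e^{2\lambda\delta}w_{k-1}/\xi(t_j)$. She could have chosen $k-1$, so $w_{k-1}(z-q_k-\omega^2)^+\le U(z)$. The Mecke formula and (7) give
$$\mathbb E[V_{(1)}-q^*]\le\omega^2+c\,\big(m\omega+\mathbb E[V_{(1)}-V_{(2)}]\big),\qquad c:=e^{2\lambda\delta+\beta}\,\frac{\xi(t_j-\delta)}{\xi(t_j)}.$$
Hence
$$\mathbb E[q^*]\ge\mathbb E[V_{(2)}]-\omega^2-c\,m_j\omega-(c-1)h.$$
Moreover, $\mathbb E[V_{(2)}]\ge\mathbb E[b_F((X_j-1)^+)]-h\lambda\delta$.

The item reaches sale $j$ with probability at least $\exp(-\sum_{i<j}(m_i+2\lambda\delta))$, independently of cohort $j$. When it does, that sale earns at least $\xi(t_j)q^*$. We sum over $j$ and compare with (3). All errors vanish as $\delta,\omega\to0$, uniformly over distributions and equilibria. ∎

**Proof of Lemma 3.** Almost surely nobody buys at an undiscounted price above her valuation, since cancelling such acceptances would be a profitable deviation. So $\sigma\ge\tau^-$.

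Let $\theta_i$ be the first time in $C(\epsilon s)$ at which agent $i$ is present, or $T$ if there is none. Consider the deviation in which she follows her plan, but accepts at $\theta_i<T$ if she has not yet done so. There are three cases.

- If $\sigma\le\theta_i$, her utility does not decrease.
- If $\sigma>\theta_i$ and she is not the buyer, she gains at least $\xi(\theta_i)(V_i-\epsilon s)\ge s\,\xi(\theta_i)/2$.
- If $\sigma>\theta_i$ and she is the buyer, she gains at least $\xi(\theta_i)(V_i-\epsilon s)-\xi(\sigma)V_i\ge s(\xi(\theta_i)-\xi(\sigma))-\epsilon s$.

When $\sigma>\tau^+$, the set $P(\tau^+)$ is non-empty, and its members have $\theta_i=\tau^+$. Hence the sum of these unilateral gains is always at least $sL/2-\epsilon s$. By the equilibrium condition and the Mecke formula, its expectation is at most zero. ∎

**Proof of Theorem 2.** We may assume $\rho:=\rho_\infty(\mathcal F)>0$. Fix $0<\epsilon<\min\{\rho,1/2\}$ and an integer $J$, and let $h:=(H/\epsilon)^J$. Take a mechanism whose ratio on $[1,h]$ is at least $\rho-\epsilon$.

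Consider the scales $s_j:=(H/\epsilon)^j$ for $0\le j<J$, with their times $\tau_j^\pm$. Since $\epsilon s_{j+1}=s_jH$, we have $\tau_{j+1}^+=\tau_j^-$. Thus the intervals $[\tau_j^-,\tau_j^+]$ have disjoint interiors, and
$$\sum_j\big(\xi(\tau_j^-)-\xi(\tau_j^+)\big)\le1.\tag{8}$$

Let $B_j$ be the event that some agent arrives in $(\tau_j^-,\tau_j^+]$ or leaves in $[\tau_j^-,\tau_j^+)$. Each agent $i$ causes at most two of these events, and whenever she causes $B_j$ we have $\xi(\tau_j^+)\le\xi(W_i)$. Hence
$$\sum_j\mathbb E[\xi(\tau_j^+)\mathbf 1_{B_j}]\le2n.\tag{9}$$

Now fix $F$ as in the statement, a scale $s=s_j$, and an equilibrium for the valuations $sV_i$. We drop the index $j$ and measure money in units of $s$.

*The first term of (1).* Let $\Phi:=\max_{i\in P(\tau^+)}\varphi_i$, or zero if this set is empty. We claim that
$$\xi(\sigma)\varphi_{i^*}\le\xi(\tau^+)\Phi+2H\big(\xi(\tau^-)-\xi(\tau^+)+\xi(\tau^+)\mathbf 1_B+L\big).\tag{10}$$
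Recall that $\sigma\ge\tau^-$ and $|\varphi|\le H$. There are four cases.

- If $B$ occurs or $\tau^+=T$, the left side is at most $H\xi(\tau^-)$, which suffices.
- Otherwise, if $\sigma\le\tau^+$, then $i^*\in P(\tau^+)$. The left side is at most $\xi(\sigma)\Phi\le\xi(\tau^+)\Phi+H(\xi(\tau^-)-\xi(\tau^+))$.
- If $\sigma>\tau^+$ and $i^*\in P(\tau^+)$, the left side is at most $\xi(\sigma)\Phi\le\xi(\tau^+)\Phi+HL$.
- In the remaining case, $L=\xi(\tau^+)$. The left side is at most $HL\le\xi(\tau^+)\Phi+2HL$.

Let $N:=N_{C(\epsilon s)}$. The valuations are independent of $\tau^+$ and $P(\tau^+)$. By Lemma 4, whose proof below is independent of this one,
$$\mathbb E[\xi(\tau^+)\Phi]=\mathcal A_F(C(\epsilon s))+v(1)\,\mathbb E[\xi(\tau^+)\mathbf 1\{N=0\}].\tag{11}$$

*The second term of (1).* An agent $i$ with valuation $v(1)$ can plan to accept at the time $\theta_i$ from the proof of Lemma 3. This plan never gives her negative utility. Let $\tau^-_{-i}$ be the time $\tau^-$ computed without her. By Lemma 3, no other agent accepts before $\tau^-_{-i}$. So she obtains at least $(v(1)-\epsilon)\xi(\theta_i)$ whenever $\theta_i<\tau^-_{-i}$.

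If $B$ fails and $P(\tau^+)=\{i\}$, then $\theta_i=\tau^+<\tau^-_{-i}$. By the Mecke formula, the term subtracted in (1) is therefore at least
$$v(1)\,\mathbb E[\xi(\tau^+)\mathbf 1\{N=0\}]-H\,\mathbb E[\xi(\tau^+)\mathbf 1_B]-\epsilon.\tag{12}$$

*Averaging over scales.* Let $C:=C(\epsilon s_j)$ with $j$ uniformly random. This calendar does not depend on $F$. We combine (1), (10), (11), (12), and Lemma 3, and average over $j$ using (8) and (9). Since $\mathrm{OPT}$ scales linearly with the valuations,
$$(\rho-\epsilon)\,\mathrm{OPT}(F)\le\mathcal A_F(C)+H\Big(5\epsilon+\frac{2+6n}J\Big).$$
Finally, $\mathrm{OPT}(F)\le H$. We take $\epsilon$ small and $J$ large, and apply Lemma 2(i). ∎

## B Omitted Proofs for the IV Setting

**Proof of Theorem 3.** For the point mass at $z$, (2) gives $\mathrm{OPT}(F)=z\kappa(\lambda)$. Also $\mathcal A_F(C)=z\,\mathbb E[\xi(\tau_C)\mathbf 1\{N_C\ge1\}]$, so the ratio of the two is $Q(C,1)$. Theorems 1 and 2 give the formula with lotteries. Since $Q(C,1)$ is linear in the lottery, deterministic calendars suffice. For myopic agents, every $m_j$ in (3) is zero. ∎

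For fully patient agents, define the *delay* $Z:=\tau_C-W_1$ when $\tau_C<T$, and $Z:=0$ otherwise. Given $W_1$ and $C$, the variable $N_C$ is Poisson with mean $\lambda Z$. Hence
$$Q(C,x)=\frac{\mathbb E[\xi(\tau_C)(1-e^{-yZ})]}{\kappa(y)},\qquad y=\lambda x.\tag{13}$$

**Proof of Corollary 1.** Rescale time so that $T=1$. Then $\lambda=2n$ and $1-1/\lambda\le\kappa(\lambda)\le1$. The single date $t=2\ln\lambda/\lambda$ gives
$$Q(\{t\},1)\ge(1-t)\big(1-(1+\lambda t)e^{-\lambda t}\big)=1-O(\ln\lambda/\lambda).$$
Conversely, for $x=1$ the numerator of (13) is at most
$$\max_{0\le z\le1}(1-z)(1-e^{-\lambda z})\le1-\min\Big\{\frac{\ln\lambda}{2\lambda},\ \lambda^{-1/2}\Big\},$$
as one sees by splitting at $z=\ln\lambda/(2\lambda)$. Dividing by $\kappa(\lambda)$ gives $1-\Omega(\ln\lambda/\lambda)$. ∎

## C Omitted Proofs for the RV Setting

**Proof of Lemma 4.** We have $\mathbb E[\varphi]=R(1)=v(1)>0$, which settles $N=0$. For $N\ge1$, integration by parts gives
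$$\mathbb E\Big[\max_{i\le N+1}\varphi_i\Big]=\int_0^1(N+1)(1-u)^NR'(u)\,du=\int_0^1(N+1)N\,u(1-u)^{N-1}v(u)\,du=b_F(N).$$
Jensen's inequality in $\varphi_{N+1}$ shows that this is at least $\mathbb E[\max_{i\le N}\varphi_i^+]$, which is the stated integral. For $F_{x,H}$, the expected maximum equals
$$H\big(1-(1-x)^{N+1}\big)+(1-Hx)(1-x)^N=H\big(1-(1-x)^N\big)+(1-x)^N.\qquad∎$$

**Proof of Theorem 4.** For regular $F$, Lemma 4 and (2) give
$$\mathcal A_F(C)\ge\inf_xQ(C,x)\int_0^\infty\kappa(\lambda\mathbb P\{\varphi>z\})\,dz\ge\inf_xQ(C,x)\cdot\mathrm{OPT}(F).$$
Together with Theorem 1, this proves the guarantee.

For the converse, fix $x_0\in(0,1/2)$ and $H>1$. For $x\in[x_0,1-x_0]$, the distribution $F_{x,H}$ has $|\varphi|\le H/x_0$ and $\mathrm{OPT}\ge H\kappa(\lambda x)$. Apply Theorem 2 with $H/x_0$ in place of $H$ and with $\eta=1$. By Lemma 4, the resulting lottery satisfies
$$Q(C,x)\ge\rho_\infty(\mathrm{REG})-\frac2{H\kappa(\lambda x_0)}\qquad\text{for all }x\in[x_0,1-x_0].$$
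The numerator and the denominator of $Q(C,x)$ are concave and non-decreasing in $x$, and they vanish at zero. Also $\kappa(\lambda x)\le nx$. Therefore
$$Q(C,x)\ge\frac{\kappa(\lambda x_0)}{nx_0}\,Q(C,x_0)\quad\text{for }x<x_0,$$
$$Q(C,x)\ge(1-x_0)\,Q(C,1-x_0)\quad\text{for }x>1-x_0.$$
Both factors tend to one as $x_0\to0$. We let $H\to\infty$ and then $x_0\to0$. ∎

**Proof of Theorem 5.** For a non-negative, non-increasing, integrable function $\zeta$, let
$$\Psi(\lambda,\zeta):=\sup_C\mathbb E[\zeta(\tau_C)Z].$$
Here $C$ ranges over finite subsets of $(0,\infty)$, the time $\tau_C$ is the first date at or after $W_1$, and the integrand is zero if there is no such date. Dates at which $\zeta$ vanishes play no role. Write $\Psi:=\Psi(\lambda,\xi)$.

Since $\mathbb E[\xi(\tau_C)N_C]=\lambda\mathbb E[\xi(\tau_C)Z]$, (3) shows that the right side of (4) is $\Psi/\bar T$. Letting $x\to0$ in (13) and using Theorem 4 gives $\rho_\infty(\mathrm{REG})\le\Psi/\bar T$.

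For the reverse inequality, let $\xi^u(t):=\xi(t+u)$ and $C-u:=\{t-u:t\in C,\ t>u\}$.

*Step 1: $\mathbb E[\xi(\tau_C)(Z-u)^+]\le\Psi(\lambda,\xi^u)$.* If $Z>u$, the first date of $C-u$ at or after $W_1$ is $\tau_C-u$. Its delay is $Z-u$, and its discount under $\xi^u$ is $\xi(\tau_C)$. If $Z\le u$, the integrand on the left is zero.

*Step 2: $\Psi(\lambda,\xi)$ is non-decreasing in $\lambda$.* Let $f_C(t)$ be the value of $\xi(\tau_C)Z$ when $W_1=t$. Since $\xi$ is non-increasing, $f_C(t+u)\le f_{C-u}(t)$ for $t>0$.

For $\lambda<\lambda'$, an exponential variable of rate $\lambda$ is distributed as an independent sum $W'+Y$. Here $W'$ is exponential of rate $\lambda'$, while $Y$ is zero with probability $\lambda/\lambda'$ and otherwise exponential of rate $\lambda$. Conditioning on $Y$ gives $\mathbb E[f_C(W'+Y)]\le\Psi(\lambda',\xi)$.

*Step 3: $\Psi(\lambda,\xi^u)\le\Psi\cdot\mathbb E[(S-u)^+]/\bar T$.* For the exponential discount, both sides equal $e^{-ru}\Psi$. For the power discount, both sides vanish when $u\ge T$. Otherwise let $c:=1-u/T$, so that $\xi^u(t)=c^\alpha\xi(t/c)$. Rescaling time and using Step 2,
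$$\Psi(\lambda,\xi^u)=c^{\alpha+1}\Psi(c\lambda,\xi)\le c^{\alpha+1}\Psi=\Psi\cdot\mathbb E[(S-u)^+]/\bar T.$$

*Step 4: all values of $x$.* Take $C$ with $\mathbb E[\xi(\tau_C)Z]\ge\Psi-\eta$. By Steps 1 and 3, for every $u\ge0$,
$$\mathbb E[\xi(\tau_C)\min\{Z,u\}]\ge\frac\Psi{\bar T}\,\mathbb E[\min\{S,u\}]-\eta.$$
We integrate against $y^2e^{-yu}\,du$, using $\int_0^\infty y^2e^{-yu}\min\{z,u\}\,du=1-e^{-yz}$. This gives
$$\mathbb E[\xi(\tau_C)(1-e^{-yZ})]\ge\frac\Psi{\bar T}\,\kappa(y)-\eta y.$$
By concavity, $y/\kappa(y)\le\lambda/\kappa(\lambda)$ for $y\le\lambda$. So (13) gives $\inf_xQ(C,x)\ge\Psi/\bar T-\eta\lambda/\kappa(\lambda)$. This proves (4) and the claim about maximizing sequences.

For the exponential discount, the $j$-th term of the sum in (4) equals
$$\pi_j\,\frac{m_j-1+e^{-m_j}}{e^{m_j/n}-e^{-m_j}},\qquad\pi_j:=e^{-(\lambda+r)t_{j-1}}-e^{-(\lambda+r)t_j}.$$
The weights $\pi_j$ sum to at most one. For equally spaced dates, their sum tends to one as $J\to\infty$. The fraction tends to zero as $m_j\to0$ and as $m_j\to\infty$, so it attains its maximum. The closed formula follows. ∎

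**Proof of Theorem 6.** (i) The first inequality follows from Theorem 4. Let $m:=\lambda\mu(t)$, which we may assume positive. View the agents present at $t$ as the points in $[0,m]$ of a unit-rate Poisson process, whose first point is $E$. By concavity, the numerator of $Q(\{t\},x)$ satisfies
$$\xi(t)\,\mathbb E\big[1-e^{-x(m-E)^+}\big]\ge\xi(t)(1-e^{-xm})\frac{\mathbb E[(m-E)^+]}m=\xi(t)(1-e^{-xm})(1-g(m)).$$
By Jensen's inequality, $\kappa(\lambda x)\le1-e^{-xn}$. Finally, $(1-e^{-xm})/(1-e^{-xn})\ge\min\{1,m/n\}$, and $m/n=\mu(t)/\bar T$.

(ii) By Lemma 2(ii), $Q(C,x)\le xn\Gamma/\kappa(\lambda x)$, which tends to $\Gamma$ as $x\to0$. With Theorem 4, this gives the first claim.

For the second claim we may assume $n>1$. Fix $0<y<1/\bar T$ and set $x:=y/\lambda<1$. Take any mechanism and the distribution $F_{x,H}$, at the scales $s_j$ from the proof of Theorem 2. By (1), the revenue in units of $s_j$ is at most
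$$1+H\,\mathbb E[\xi(\sigma)\mathbf 1\{i^*\text{ is high}\}].$$
Suppose $\tau^+<T$. A buyer outside $P(\tau^+)$ either buys after $\tau^+$ or leaves in $[\tau^-,\tau^+)$. Since $\sigma\ge\tau^-$, in all cases the variable inside the expectation is at most
$$\xi(\tau^+)\mathbf 1\{P(\tau^+)\text{ contains a high agent}\}+\xi(\tau^+)\mathbf 1\{\text{a high agent leaves in }[\tau^-,\tau^+)\}+\big(\xi(\tau^-)-\xi(\tau^+)\big)+L.$$
By Lemma 2(ii), the first term has expectation at most $x(n\Gamma+1)$. As in (9), the second terms of the $J$ scales have total expectation at most $xn=y\bar T<1$. The last two terms are bounded by (8) and Lemma 3.

Since $\mathrm{OPT}(F_{x,H})\ge H\kappa(y)$, for all $h\ge(H/\epsilon)^J$ we obtain
$$\rho_h(\mathrm{REG})\le\frac{y\bar T}{\kappa(y)}\Big(\Gamma+\frac1n\Big)+\frac1{\kappa(y)}\Big(\frac1H+\frac2J+2\epsilon\Big).$$
Note that $\Gamma+1/n\le2$. We first choose $y$ so that $y\bar T/\kappa(y)\le1+\eta/4$. We then choose $H$, $J$, and $\epsilon$ so that the last term is at most $\eta/2$. These choices depend only on $\xi$ and $\eta$.

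(iii) If $\Gamma>0$, apply (i) at $t^*$ with $g(a)\le1/a$. This gives $\rho_h(\mathrm{REG})\ge\Gamma-\xi(t^*)/n\ge\Gamma-1/n$. If $\Gamma=0$, the bound is trivial. The limit follows from (ii). ∎

**Proof of Corollary 2.** For $\xi_\gamma$ we have $\bar T=1/(r(1-\gamma))$. The logarithmic derivative of $t\,\xi_\gamma(t)$ is $1/t-r/(1+\gamma rt)$, so this function is maximized at $\bar T$.

Since $\mu(t)/t$ is non-increasing, $\xi_\gamma\mu$ has a maximizer $t^*\le\bar T$. It satisfies $\mu(t^*)\le t^*\le\bar T$. For fully patient agents $\mu(t)=t$, and so $\Gamma=\xi_\gamma(\bar T)=(1-\gamma)^{1/\gamma}$.

For log-concave $\xi$ we use the classical bound $\xi(\bar T)\ge1/e$ (Barlow and Marshall 1964). Indeed, $\xi(S)$ is uniform on $[0,1]$, so Jensen's inequality gives $-\ln\xi(\bar T)\le\mathbb E[-\ln\xi(S)]=1$. Now apply Theorem 6(i) at $t=\bar T$. ∎

**Proof of Theorem 7.** Rescale time so that $T=1$, and let $\lambda=2n$ be large. Set $m:=\lambda/\ln\lambda$.

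*Lower bound.* Let $F$ be MHR, and let $\nu:=v(1/m)$. The function $z\mapsto v(e^{-z})$ is concave and positive. It therefore lies above the line $\nu z/\ln m$ for $z\le\ln m$, and below it afterwards. Hence
$$\mathbb P\{V>\nu w\}\le m^{-w}\ \text{ for }w\ge1,\qquad\mathbb P\{V\ge\nu w\}\ge m^{-w}\ \text{ for }0\le w\le1.$$
For $w\ge1$ we have $w/(1-t)\ge w+t$, and so
$$\mathbb P\Big\{\sup_i\xi(W_i)V_i>\nu w\Big\}\le\lambda\int_0^1m^{-w-t}\,dt\le\frac{\lambda m^{-w}}{\ln m}.$$
Integrating over $w$ and using (2) gives $\mathrm{OPT}(F)\le\nu\,(1+\ln\lambda/\ln^2m)$.

At the date $1/\ln\lambda$, the number of agents present is Poisson with mean $m$. For $w\le1$, their second highest valuation is below $\nu w$ with probability at most $(1+a)e^{-a}$, where $a=m^{1-w}$. Its expectation is therefore at least
$$\nu\Big(1-\frac1{\ln m}\int_1^\infty\frac{(1+a)e^{-a}}a\,da\Big)\ge\nu\Big(1-\frac1{\ln m}\Big).$$
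The discount at that date is $1-1/\ln\lambda$. By Theorem 1, the ratio is at least $1-O(1/\ln\lambda)$.

*Upper bound.* Write $\rho_\infty(\mathrm{MHR})=1-c/\ln\lambda$. Apply Theorem 2 with $H=1+\ln\lambda$ and $\eta=1/\lambda$, and let $C$ be the resulting lottery.

The point mass at $1$ has $\mathrm{OPT}=\kappa(\lambda)\ge1-1/\lambda$ and auction revenue at most $1-\mathbb E[\tau_C]$. Hence $\mathbb E[\tau_C]\le c/\ln\lambda+2/\lambda$, and
$$\mathbb E[N_C]=\lambda\,\mathbb E[Z]\le cm+2.$$

Now let $V=1+\min\{E,\ln\lambda\}$, where $E$ is a standard exponential variable. This distribution is MHR, with $0\le\varphi\le H$. The second highest of $N+1$ standard exponentials has mean $\sum_{i=2}^{N+1}1/i\le\ln(N+1)$. By Jensen's inequality,
$$\mathcal A_F(C)\le1+\ln(3+cm).$$
On the other hand, (2) with $p=1+\ln m$ gives
$$\mathrm{OPT}(F)\ge(1+\ln m)(1-1/\ln\lambda)\ge\ln m.$$
Therefore $1+\ln(3+cm)\ge\ln m-c-1$, that is, $(c+3/m)\,e^c\ge e^{-2}$. So $c$ stays bounded away from zero as $\lambda\to\infty$. ∎
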